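# The Exact Minimax Risk and a Fast Joint Estimator for Learning Multiple Sparse Gaussian Graphical Models with Additional Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the joint estimation of $K$ sparse precision matrices, each the sum of a shared part and an individual part, when additional knowledge about their edges is available. Wang, Sekhon and Qi (2018) proposed the estimator JEEK for this problem and stated an error bound up to constants. We determine the risk together with its constant. Suppose the eigenvalues lie in $[m,M]$, with $s$ shared edges and $r$ individual entries on $p$ nodes. Under mild growth conditions, the minimax value of $\sum_i n_i\mathbb E\|\hat\Omega^{(i)}-\Omega^{(i)}\|_F^2$ is
$$(4+o(1))M^2\{s\log(p^2/s)+r\log(Kp^2/r)\}.$$
For knowledge given as any distribution $\pi$ on edge patterns, the upper bound holds with $\log(1/\pi(\text{true pattern}))$ in place of the braces, plus a term for the number of parameters. It needs no bound on degrees. For knowledge given as weight matrices, we propose the Sharp Elementary Estimator with Knowledge (SEEK). SEEK attains the constant $4$ whenever a proxy such as JEEK's is consistent in spectral norm. Its entry-wise step takes $O(K\log K)$ time per entry, against $O(K^4)$ for JEEK.

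## 1 Introduction

Expression atlases and brain imaging cohorts measure the same $p$ variables in many contexts. One context rarely has enough samples to determine its dependency graph. Two other resources can help: the graphs have edges in common, and pathway databases or anatomy indicate which edges are plausible.

The usual model has $K$ sparse Gaussian graphical models (sGGMs). Task $i$ supplies $n_i$ independent samples from $N_p(0,\Sigma^{(i)})$, and its precision matrix is $\Omega^{(i)}=(\Sigma^{(i)})^{-1}=\Omega_S+\Omega_I^{(i)}$.

Earlier joint estimators form three groups. (1) Penalized likelihood methods include the joint graphical lasso (Danaher et al., 2014). The strongest Frobenius bound we know for the present model belongs to this group (Zhao et al., 2024). It charges a multiple of $\log(Kp)$ for each nonzero parameter. (2) Constrained $\ell_1$ methods work column by column (Lee and Liu, 2015) and can use spatial weights (Singh et al., 2017). (3) Elementary estimators threshold a closed-form proxy. JEEK (Wang et al., 2018) is of this kind and accepts $K+1$ weight matrices.

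These analyses do not say how much knowledge is worth. The JEEK bound sees the weights only through their maximum, and the bound of Zhao et al. does not use knowledge. Moreover, shrinking the candidate edges from $p^2$ to $p^{3/2}$ changes a logarithm only by a constant factor, so measuring such a gain requires exact constants. Our contributions are:

- **Exact risk:** We find the minimax risk, with its constant, for arbitrary $K$ and unequal sample sizes. (Corollary 4)
- **Value of knowledge:** For every distribution on edge patterns, we bound the risk by the surprisal of the true pattern. The constant is optimal for independent edges with heterogeneous probabilities. (Theorems 2 and 3)
- **Fast estimator:** SEEK's pilot attains the optimal rate without JEEK's covariance sparsity and row-sum conditions. With a spectrally consistent proxy, SEEK attains the optimal constant. (Theorem 1)
- **A correction:** The rate stated for JEEK gives individual edges the benefit of the pooled sample size. No estimator achieves that. (Section 4)

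*Att:* Sections and lemmas numbered with "S:" are in the appendix, which contains all proofs.

*Notations:* Let $N=\sum_i n_i$ and $n_{\min}=\min_i n_i$, and assume $p\ge2$. We write $\Omega=(\Omega^{(1)},\dots,\Omega^{(K)})$, and operations on such tuples act blockwise. The loss is
$$\|\hat\Omega-\Omega\|_n^2=\sum_i n_i\|\hat\Omega^{(i)}-\Omega^{(i)}\|_F^2 .$$
When all $n_i=n$, this is $n$ times the squared Frobenius loss used for JEEK. The set $\mathcal C$ contains the tuples of symmetric matrices with eigenvalues in $[m,M]$. The bounds $0<m<M$ are fixed and known, $\kappa=M/m$, and $C$ denotes constants depending only on $\kappa$.

## 2 Background

**Gaussian likelihood:** Let $D(\Omega,\Omega')$ be the Kullback–Leibler divergence $\mathrm{KL}(N(0,\Omega^{-1})\,\|\,N(0,\Omega'^{-1}))$. It is half the Bregman divergence of $-\log\det$. On matrices with spectrum in $[m,M]$, the Hessian of $-\log\det$ lies between $M^{-2}$ and $m^{-2}$. Hence
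$$\frac{\|\Omega-\Omega'\|_F^2}{4M^2}\le D(\Omega,\Omega')\le\frac{\|\Omega-\Omega'\|_F^2}{4m^2}.\tag{1}$$

**Elementary estimators and JEEK:** Let $T_v$ soft-threshold the off-diagonal entries at $v$ and add $v$ to the diagonal. Yang et al. (2014) estimate one precision matrix by thresholding the proxy $[T_v(\hat\Sigma)]^{-1}$. JEEK forms this proxy for each task and minimizes a weighted $\ell_1$ norm near it. Its main theorem and corollary state a squared Frobenius error of order
$$(k_i+k_s)\log(Kp)/N.\tag{2}$$
Here $k_i$ and $k_s$ count the nonzero individual and shared entries over all $K$ matrices. The analysis assumes approximately sparse covariances and bounded $\ell_\infty$ operator norms.

**De-biasing:** Given a pilot $\Theta=\Omega+\Delta$, Janková and van de Geer (2015) use $2\Theta-\Theta\hat\Sigma\Theta$. Its bias is quadratic in $\Delta$:
$$2\Theta-\Theta\hat\Sigma\Theta=\Omega-\Delta\Sigma\Delta-\Theta(\hat\Sigma-\Sigma)\Theta.\tag{3}$$

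## 3 Proposed Method: SEEK

### 3.1 Patterns

A *position* is a triple $a=(i,j,k)$ with $0\le i\le K$ and $j\le k$. It refers to entry $(j,k)$ of $\Omega_S$ if $i=0$, and of $\Omega_I^{(i)}$ otherwise. Put $n_a=N$ in the first case and $n_a=n_i$ in the second.

A *pattern* $A$ is a set of positions. Let $V_A$ be the space of tuples $(\Omega_S+\Omega_I^{(i)})_i$ whose parts are symmetric and vanish outside $A$. Its dimension is at most $|A|$. Let $P_A$ and $\Pi$ be the $\|\cdot\|_n$-projections onto $V_A$ and $\mathcal C$. The map $\Pi$ clips eigenvalues.

### 3.2 Knowledge as Surprisal

As in JEEK, the knowledge consists of $K+1$ weight matrices, that is, a weight $W_a\in[0,\infty]$ for each position. Small weights mark plausible edges. The weights define a distribution $\pi_W(A)\propto\exp(-\sum_{a\in A}W_a)$, under which the surprisal of $A$ is
$$H_W(A)=\log\frac1{\pi_W(A)}=\sum_{a\in A}W_a+\sum_{\text{all }a}\log(1+e^{-W_a}).$$
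Fix an accuracy parameter $0<\delta\le1/10$. Put $c=\delta^{-4}$ and $w(A)=\sum_{a\in A}(W_a+c)$. For a tuple $Y$, select
$$\hat A_\lambda(Y)\in\arg\min_A\ \|Y-P_AY\|_n^2+\lambda w(A).\tag{4}$$

### 3.3 The Estimator

Define $\nu(\gamma,\alpha)=4\gamma^2/\{\alpha(1-\delta)(1-2\delta)\}$, and set
$$\lambda_1=4\kappa^4\nu(m,\delta),\qquad \lambda_2=(1+\delta)^2\,\nu\big((1+\delta)M,\,1-4\delta\big).$$
Thus $\lambda_2\le(4+C\delta)M^2$.

**Algorithm 1 (SEEK).**

1. Split each task into three batches. The first and third have $\lceil\delta n_i\rceil$ samples each. Let $\hat\Sigma_1,\hat\Sigma_2,\hat\Sigma_3$ be the tuples of uncentered sample covariances.
2. Start from $\Theta=(MI,\dots,MI)$ and repeat $\lceil2\kappa^2\log N\rceil$ times:
$$Y\leftarrow\Theta-m^2(\hat\Sigma_1-\Theta^{-1}),\qquad\Theta\leftarrow\Pi\big(P_{\hat A_{\lambda_1}(Y)}Y\big).$$
Call the result $\hat\Omega_{\rm pil}$.
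3. Compute a symmetric proxy $\tilde\Omega$ from the first batch, by default $[T_v(\hat\Sigma_1)]^{-1}$. Project each block of $\hat\Omega_{\rm pil}$, in Frobenius norm, onto the spectral ball of radius $\delta^2m$ around $\tilde\Omega^{(i)}$. Call the result $\Theta$.
4. Form $Y_b=2\Theta-\Theta\hat\Sigma_b\Theta$ for $b=2,3$. Select $\hat A=\hat A_{\lambda_2}(Y_2)$ and output $\hat\Omega=\Pi(P_{\hat A}Y_3)$.

Step 2 is a form of iterative hard thresholding (Blumensath and Davies, 2009). Step 4 selects and refits on separate data, as in Wasserman and Roeder (2009).

### 3.4 Solution of SEEK

Problem (4) separates over the entries $(j,k)$. Let $\chi=2$ if $j<k$ and $\chi=1$ if $j=k$, and put
$$g(b)=\sum_{i=1}^K\min\big\{\chi n_i(Y^{(i)}_{jk}-b)^2,\ \lambda(W_{(i,j,k)}+c)\big\}.$$
The optimal value at $(j,k)$ is the smaller of $g(0)$ and $\lambda(W_{(0,j,k)}+c)+\min_bg(b)$. The function $g$ is piecewise quadratic with at most $2K$ breakpoints, so one sort and one sweep minimize it in $O(K\log K)$ time.

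Counting an eigendecomposition as $O(p^3)$, SEEK with the default proxy costs $O(Np^2+Kp^2(p+\log K)\log N)$.

## 4 Theoretical Analysis

**Error bounds of SEEK:** We use two assumptions. The first does not require the shared and individual supports to be disjoint.

**(IS-Sparsity):** The true $\Omega$ lies in $V_{A^*}\cap\mathcal C$ for some pattern $A^*$.

**(C-Proxy):** With probability at least $1-1/N$, $\max_i\|\tilde\Omega^{(i)}-\Omega^{(i)}\|_{\rm op}\le\delta^2m$.

Section S:4 verifies (C-Proxy), for each fixed $\delta$ and all large problems, in two cases:

- (a) JEEK's covariance condition $\max_{i,j}\sum_k|\Sigma^{(i)}_{jk}|^{q_0}\le c_0$ holds for some $0\le q_0<1$, and $c_0(\log(Np)/n_{\min})^{(1-q_0)/2}\to0$. The default proxy works.
- (b) Every row of every $\Omega^{(i)}$ has at most $d$ nonzero entries, and $d^2\log(Np)=o(n_{\min})$. A linear programming proxy works.

**Theorem 1.** *Assume (IS-Sparsity) and $n_{\min}\ge24\delta^{-3}\log(Np)$. For any weights $W$, put $h=H_W(A^*)+\delta^{-4}|A^*|$. Then*
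$$\mathbb E\|\hat\Omega_{\rm pil}-\Omega\|_n^2\le C\delta^{-1}M^2h .$$
*If (C-Proxy) also holds, then*
$$\mathbb E\|\hat\Omega-\Omega\|_n^2\le(4+C\delta)M^2h .$$

*Proof.* See Section S:1.

For example, suppose anatomy gives each node $k$ plausible neighbors in the shared graph. Put weight $\log k$ on those positions, $0$ on the shared diagonal, and $\log(Kp^2)$ elsewhere. Apart from an $O(p)$ term, an anticipated edge then adds $\log k$ to $H_W(A^*)$. An edge that the knowledge missed adds $\log(Kp^2)$.

**Arbitrary knowledge:** If computation is ignored, the same constant is available without (C-Proxy) and without any relation between $n_{\min}$ and $p$. The knowledge may also make edges dependent, as unknown hubs or groups do.

**Theorem 2.** *Let $\pi$ be any distribution on patterns. Let $R\ge3$ be an integer such that*
$$\eta=\frac R{n_{\min}}+\frac{12\kappa^3\log R}R<1 .$$
*There is one estimator $\hat\Omega_\pi\in\mathcal C$ such that, for every pattern $A$ and every $\Omega\in V_A\cap\mathcal C$,*
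$$\frac{\mathbb E\|\hat\Omega_\pi-\Omega\|_n^2}{4M^2}\le\sum_in_i\,\mathbb ED(\Omega^{(i)},\hat\Omega_\pi^{(i)})\le\frac{\log(1/\pi(A))+\kappa^2\log(eR)\,|A|}{1-\eta}.\tag{5}$$

*Proof.* See Section S:2.

Averaging two distributions raises either surprisal by at most $\log2$. One can therefore guard against wrong knowledge, or unknown sparsity, by taking $\pi$ to be a mixture.

**Lower bound:** From here on $p\to\infty$, and $K$ and the $n_i$ may depend on $p$. Give each off-diagonal position a probability $q_a$, and put $\ell_a=\log(1/q_a)$. Let the random pattern $A$ consist of the shared diagonal and of each off-diagonal position $a$ independently with probability $q_a$. Sums and extrema run over positions with $q_a>0$.

**Theorem 3.** *Suppose that*
$$\max_aq_a\to0,\qquad\max_a\frac{\ell_a\log(Kp)}{n_a}\to0,\qquad\max_{i,j}\sum_{a\text{ in row }j\text{ of part }i}\frac{q_a\ell_a}{n_a}\to0.\tag{6}$$
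*Let $\mathcal A$ be a family of patterns, closed under deleting off-diagonal positions, with $\min_a\mathbb P(A\in\mathcal A\mid a\in A)\to1$. Then*
$$\inf_{\hat\Omega}\ \mathbb E_A\Big[1\{A\in\mathcal A\}\sup_{\Omega\in V_A\cap\mathcal C}\mathbb E\|\hat\Omega-\Omega\|_n^2\Big]\ge(4-o(1))M^2\sum_aq_a\ell_a .$$

*Proof.* See Section S:3.

The sum $\sum_aq_a\ell_a$ is asymptotic to the Shannon entropy of $A$. Suppose it is of larger order than $p$ and $n_{\min}\to\infty$. Then Theorem 2, with $\pi$ the law of $A$ and $R\to\infty$ slowly, gives the matching upper bound. To first order, knowledge lowers the risk by $4M^2$ times the entropy it removes.

**Exact minimax risk:** Let $\mathcal F(s,r)$ contain all $\Omega\in\mathcal C$ that have a pattern made of the shared diagonal, at most $s$ further shared positions, and at most $r$ individual positions.

**Corollary 4.** *Let each of $s$ and $r$ be zero or tend to infinity, with $s+r\ge p$, $s=o(p^2)$ and $r=o(Kp^2)$. Assume*
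$$\log^2(Kp)=o(n_{\min}),\qquad s\log\frac{p^2}s=o(pN),\qquad r\log\frac{Kp^2}r=o(pKn_{\min}).$$
*Then*
$$\inf_{\hat\Omega}\sup_{\Omega\in\mathcal F(s,r)}\mathbb E\|\hat\Omega-\Omega\|_n^2=(4+o(1))M^2\Big\{s\log\frac{p^2}s+r\log\frac{Kp^2}r\Big\}.\tag{7}$$
*The formula is unchanged if the shared and individual supports must be disjoint. It is also unchanged if rows have at most $d$ nonzero entries, provided $s/p+r/(Kp)+\log(Kp)=o(d)$. On that subclass, SEEK attains (7) in polynomial time when $d^2\log(Np)=o(n_{\min})$.*

*Proof.* See Section S:3.

**Consequence for the JEEK rate:** Take $K=p$, $n_i=\lfloor p/2\rfloor$, $s=0$ and $r=Kp$. Then (2) is $O(\log p)$, whereas (7) gives a minimax squared Frobenius error of $(8+o(1))M^2p\log p$. The hard instances can be chosen to satisfy JEEK's regularity conditions (Section S:3), so (2) cannot hold as stated. Its derivation applies a concentration bound for $N$ samples to covariance blocks computed from $n_i$ samples.

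## 5 Connecting to Relevant Studies

Table 1 compares the bounds for equal sample sizes.

*Table 1. Leading term of the bound on $\|\hat\Omega-\Omega\|_n^2$.*

| Method | Bound | Gain from knowledge | Polynomial time |
|---|---|---|---|
| JEEK, with $n_i$ replacing $N$ in (2) | $O((Kp+Ks+r)\log Kp)$ | not quantified | yes |
| Trans-MT-Glasso | $O(\kappa^2M^2(p+s+r)\log Kp)$ | none | yes |
| SEEK, under (C-Proxy) | $4M^2H_W(A^*)$ | any weights | yes |
| Theorem 2 | $4M^2\log(1/\pi(A^*))$ | any distribution | not known |

**Trans-MT-Glasso (Zhao et al., 2024):** Their Theorem 1 treats the same decomposition and the same weighted loss, with at most $r/K$ individual entries per task. It is a high-probability bound and covers sub-Gaussian data with bounded variances. For well-conditioned Gaussian models, we replace its factor $\log(Kp)$ by the weight of each edge, and its multiple of $\kappa^2M^2$ by the optimal $4M^2$.

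**Multi-task regression:** Huang et al. (2023) and Li and Li (2026) obtain minimax rates for shared coefficients with sparse exceptions. Their results concern linear regression and hold up to logarithmic or constant factors.

**Weights in model selection:** Penalties derived from a prior on models appear in Birgé and Massart (2001). Verzelen (2010) proves a Kullback–Leibler bound of this type for one Cholesky factor, with a restriction on degrees and an unspecified constant.

**Sharp constants and information bounds:** Donoho et al. (1992) found the sharp constant for sparse normal means. Theorem 3 adapts their prior with signals just below the detection threshold. Yang and Barron (1999) bound the risk of mixture density estimates by mutual information. Theorem 2 needs a precision matrix instead of a mixture. For that step we follow the idea of Reeves and Pfister (2019) that a slowly changing posterior has a nearly Gaussian predictive law, and we quantify it with an inequality of Ledoux et al. (2015).

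## 6 Conclusions

To first order, the risk of learning multiple sparse graphs is $4M^2$ times the description length of their edges given the available knowledge. SEEK reaches this value with entry-wise selection steps. Our results concern Frobenius and Kullback–Leibler risk, and do not address JEEK's $\ell_\infty$ and $\ell_1$ bounds. We leave open whether a polynomial-time method attains the constant $4$ without (C-Proxy).

# Appendix

## S:1 Proofs of the Error Bounds of SEEK

In this section $\|\cdot\|$ on tuples means $\|\cdot\|_n$. We may assume $h<\infty$. Put $w^*=w(A^*)$, so $w^*\le h$. Since every diagonal entry of $\Omega$ is nonzero, $p\le|A^*|\le\delta^4h$.

### S:1.1 The noise

Let $\hat\Gamma$ be the sample covariance of $n'$ draws from $N(0,\Gamma)$, where $\Gamma\preceq\gamma I$. Let $y=\langle F,\hat\Gamma-\Gamma\rangle$ with $F$ symmetric and $\|F\|_F\le1$. Diagonalize $\Gamma^{1/2}F\Gamma^{1/2}$ and use $\log\mathbb Ee^{t(g^2-1)}\le t^2/(1-2|t|)$ for standard normal $g$. This gives
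$$\mathbb Ey^2\le\frac{2\gamma^2}{n'},\qquad\log\mathbb Ee^{xy}\le\frac{x^2\gamma^2/n'}{1-2|x|\gamma/n'},\qquad\mathbb P(|y|>t\gamma)\le2e^{-n't^2/8},\tag{8}$$
for $|x|<n'/(2\gamma)$ and $0<t\le1$.

**Lemma S:1.** *Let $Z^{(i)}=\hat\Gamma^{(i)}-\Gamma^{(i)}$ be independent and based on at least $\alpha n_i$ draws, where $\alpha\ge\delta$ and $\Gamma^{(i)}\preceq\gamma I$. Put $\nu=\nu(\gamma,\alpha)$, and assume the sample size condition of Theorem 1. There are an event $\mathcal E$ of probability at least $1-1/N$ and variables $\Xi,\Xi'\ge0$ such that, for all patterns $A$ simultaneously:*

1. *$\|P_{A\cup A^*}Z\|^2\le\nu(w(A)+\Xi)$, where $\mathbb E[\Xi1_{\mathcal E}]\le h$.*
2. *$\|(P_{A\cup A^*}-P_A)Z\|^2\le C\nu(|A|+\Xi')$, where $\mathbb E[\Xi'1_{\mathcal E}]\le|A^*|$.*

*Proof.* Fix an entry $(j,k)$. The orthonormal coordinates of $Z$ there are $z_i=\sqrt{\chi n_i}\,Z^{(i)}_{jk}$, $i=1,\dots,K$. They are independent, and $z_i=\sqrt{n_i}\,y_i$ with $y_i$ as in (8). Let $\mathcal E_{jk}=\{\max_i|y_i|\le\delta\gamma\}$ and $\mathcal E=\bigcap\mathcal E_{jk}$. Then
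$$\sum_{j\le k}\mathbb P(\mathcal E_{jk}^c)\le2Kp^2e^{-\delta^3n_{\min}/8}\le1/N .$$

For $|x|\le\delta n'/\gamma$, we use the moment generating function bound in (8). For larger $|x|$, the event $|y|\le\delta\gamma$ gives $xy\le x^2\gamma^2/n'$ directly. With $\sigma^2=(1-\delta)\nu/2$, it follows that
$$\mathbb E[e^{\langle x,z\rangle}1_{\mathcal E_{jk}}]\le e^{\sigma^2|x|^2/2}\qquad\text{for all }x\in\mathbb R^K .$$
Averaging over $x\sim N(0,G)$ gives, for $0\preceq G\prec\sigma^{-2}I$,
$$\mathbb E[e^{z^\top Gz/2}1_{\mathcal E_{jk}}]\le\det(I-\sigma^2G)^{-1/2}.\tag{9}$$

At this entry a pattern is a subset $A_{jk}$ of $\{0,\dots,K\}$. Its space is spanned by the coordinate vectors indexed by $A_{jk}\setminus\{0\}$, together with $\phi=(\sqrt{n_i})_i$ if $0\in A_{jk}$.

*Part 1.* Define
$$\Xi_{jk}=\log\sum_{A_{jk}}\exp\big\{|P_{A_{jk}\cup A^*_{jk}}z|^2/\nu-w(A_{jk})\big\}\ \ge0 ,$$
and let $\Xi=\sum\Xi_{jk}$. The pathwise inequality is immediate. By (9),
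$$\mathbb E[e^{\Xi_{jk}}1_{\mathcal E_{jk}}]\le b_{jk}:=\delta^{-|A^*_{jk}|/2}\prod_{i=0}^K\big(1+\delta^{-1/2}e^{-c-W_{(i,j,k)}}\big).$$
Jensen's inequality conditional on $\mathcal E_{jk}$, with $-x\log x\le1-x$, gives $\mathbb E[\Xi_{jk}1_{\mathcal E_{jk}}]\le\log b_{jk}+\mathbb P(\mathcal E_{jk}^c)$. Since $\sum_ae^{-W_a}\le2H_W(A^*)$,
$$\mathbb E[\Xi1_{\mathcal E}]\le\tfrac12|A^*|\log(1/\delta)+2\delta^{-1/2}e^{-c}H_W(A^*)+1\le h .$$

*Part 2.* Only entries with $A^*_{jk}\ne\emptyset$ contribute. Let $U=(A_{jk}\cup A^*_{jk})\setminus\{0\}$, and let $\phi_{U^c}$ be $\phi$ with the coordinates in $U$ set to zero. The range of the difference of projections lies in the span of $\phi_{U^c}$ and the coordinates in $U\setminus A_{jk}$. The contribution of this entry is therefore at most
$$\sum_{i\in A^*_{jk}\setminus\{0\}}z_i^2+\zeta_U^2,\qquad\zeta_U=\frac{\langle\phi_{U^c},z\rangle}{|\phi_{U^c}|},$$
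with $\zeta_U=0$ if $U^c$ is empty. The first sum has mean at most $\sigma^2|A^*_{jk}|$.

A union bound over $U$ would cost a logarithm and spoil the constant, so we dominate all sets of a given size by one quadratic form. Order the tasks so that $n_1\ge\dots\ge n_K$. For $u\ge1$ put $N_u=\sum_{i>u}n_i$ and
$$z^\top G_uz=\sum_{i\le2u}z_i^2+\frac{\big(\sum_{i>2u}\sqrt{n_i}\,z_i\big)^2+u\sum_{i>2u}n_iz_i^2}{N_u}.$$
The fraction is omitted if $2u\ge K$.

If $|U|\le u$, then $|\phi_{U^c}|^2\ge N_u$. Write $\langle\phi_{U^c},z\rangle$ as the sum over $\{i\le2u\}\setminus U$, plus the sum over $\{i>2u\}$, minus the sum over $\{i>2u\}\cap U$. Cauchy–Schwarz then gives $\zeta_U^2\le3z^\top G_uz$.

Since $un_i\le N_u$ for $i>2u$, we have $\|G_u\|_{\rm op}\le2$ and $\operatorname{tr}G_u\le4u$. So (9) gives $\mathbb E[\exp(z^\top G_uz/8\sigma^2)1_{\mathcal E_{jk}}]\le e^u$. Hence
$$\xi_{jk}=\sup_{u\ge1}\big(z^\top G_uz/8\sigma^2-2u\big)_+$$
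satisfies $\mathbb E[\xi_{jk}1_{\mathcal E_{jk}}]\le\sum_{u\ge1}e^{-u}\le1$. Taking $u=|A_{jk}|+|A^*_{jk}|$, we get
$$\zeta_U^2\le24\sigma^2\big(2|A_{jk}|+2|A^*_{jk}|+\xi_{jk}\big).$$
Summing over the at most $|A^*|$ contributing entries proves Part 2. ∎

### S:1.2 The selection step

**Lemma S:2.** *Let $Y=\Omega+B-Z$, where $Z$ is as in Lemma S:1 and $B$ is arbitrary. For $\lambda>\nu$, put $\hat A=\hat A_\lambda(Y)$, $P=P_{\hat A}$, $Q=P_{\hat A\cup A^*}$ and $x=\|Q(B-Z)\|$. Then*
$$\|(Q-P)Y\|^2\le\lambda w^*,\qquad w(\hat A)\le w^*+\frac{x^2}\lambda,\qquad x\le\frac{\|B\|+\sqrt{\nu(w^*+\Xi)}}{1-\sqrt{\nu/\lambda}}.$$

*Proof.* Comparing $\hat A$ with $\hat A\cup A^*$ in (4) gives the first inequality. For the second, compare $\hat A$ with $A^*$, using $\|Y-PY\|\ge\|Y-QY\|$ and
$$\|Y-P_{A^*}Y\|^2\le\|Y-\Omega\|^2=\|Y-QY\|^2+x^2 .$$
Finally, Lemma S:1(1) and the second inequality give $x\le\|B\|+\sqrt{\nu(w^*+\Xi)}+x\sqrt{\nu/\lambda}$. ∎

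### S:1.3 Proof of Theorem 1

*The pilot.* In Step 2 we have $Y=\Omega+B-Z$ with
$$Z=m^2(\hat\Sigma_1-\Sigma),\qquad B=(\Theta+m^2\Theta^{-1})-(\Omega+m^2\Omega^{-1}).$$
The noise $Z$ is the same in every iteration. Lemma S:1 applies to it with $(\gamma,\alpha)=(m,\delta)$; call its event $\mathcal E_1$. On $\mathcal C$, the derivative of $\Theta\mapsto\Theta+m^2\Theta^{-1}$ is self-adjoint with spectrum in $[0,1-\kappa^{-2}]$. Hence $\|B\|\le(1-\kappa^{-2})\|\Theta-\Omega\|$.

We have $PY-\Omega=Q(B-Z)-(Q-P)Y$ and $\sqrt{\nu/\lambda_1}=1/(2\kappa^2)$, and $\Pi$ is nonexpansive. Lemma S:2 gives
$$\|\Theta_{\rm new}-\Omega\|\le\Big(1-\frac1{2\kappa^2}\Big)\|\Theta-\Omega\|+C\sqrt{\nu(w^*+\Xi)} .$$
The squared diameter of $\mathcal C$ is at most $NpM^2$. Iterating therefore gives
$$\|\hat\Omega_{\rm pil}-\Omega\|^2\le2pM^2+C\delta^{-1}M^2(w^*+\Xi).$$
The event $\mathcal E_1^c$ contributes at most $pM^2$ to the risk. This proves the first bound.

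*The de-biased proxy.* Condition on the first batch, and suppose the event in (C-Proxy) holds. The ball in Step 3 is convex and contains $\Omega^{(i)}$. So $\Delta=\Theta-\Omega$ satisfies $\|\Delta\|\le\|\hat\Omega_{\rm pil}-\Omega\|$ and $\|\Delta^{(i)}\|_{\rm op}\le2\delta^2m$.

By (3), $Y_b=\Omega+B-Z_b$, where now $B=-\Delta\Sigma\Delta$ and $\|B\|\le2\delta^2\|\Delta\|$. The term $Z_b$ is a centered sample covariance for
$$\Gamma=\Theta\Sigma\Theta=\Omega+2\Delta+\Delta\Sigma\Delta\preceq(1+\delta)MI .$$
Apply Lemma S:1 to $Z_2$ with $(\gamma,\alpha)=((1+\delta)M,1-4\delta)$. Let $\mathbb E'$ denote expectation restricted to its event and the event in (C-Proxy). The pilot bound gives $\mathbb E'\|B\|^2\le C\delta^3M^2h$.

*The selected pattern is small.* Now $\sqrt{\nu/\lambda_2}=1/(1+\delta)$, so Lemma S:2 gives $\mathbb E'w(\hat A)\le C\delta^{-2}h$. Since $w(\hat A)\ge\delta^{-4}|\hat A|$, we have $\mathbb E'|\hat A|\le C\delta^2h$. Lemma S:1(2) then gives
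$$\mathbb E'\|(Q-P)Z_2\|^2\le C\delta^2M^2h .$$
The third batch is independent of $(\Theta,\hat A)$. By the variance bound in (8), $Z_3$ has conditional variance at most $CM^2/\delta$ in every unit direction. Hence $\mathbb E'\|PZ_3\|^2\le C\delta M^2h$.

*Conclusion.* By orthogonality,
$$\|\hat\Omega-\Omega\|^2\le\|PY_3-\Omega\|^2=\|(Q-P)\Omega\|^2+\|P(B-Z_3)\|^2 .$$
Lemma S:2 gives $\|(Q-P)\Omega\|\le\sqrt{\lambda_2w^*}+\|B\|+\|(Q-P)Z_2\|$. By Minkowski's inequality,
$$\mathbb E'\|\hat\Omega-\Omega\|^2\le\big(\sqrt{\lambda_2h}+C\delta M\sqrt h\big)^2+C\delta M^2h\le(4+C\delta)M^2h .$$
The excluded events have total probability at most $2/N$, and contribute at most $2pM^2\le2\delta^4M^2h$. ∎

## S:2 Proof of the Bound for Arbitrary Knowledge

### S:2.1 A useful lemma

Suppose a centered vector $X$ has a smooth positive density and a Stein kernel $\tau$, meaning $\mathbb E[X\varphi(X)]=\mathbb E[\tau(X)\nabla\varphi(X)]$ for smooth test functions $\varphi$. Let $X^u=\sqrt uX+\sqrt{1-u}\,g$, where $g$ is an independent standard normal vector and $0<u<1$.

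Ledoux et al. (2015, Proposition 2.4) show that the Fisher information of $X^u$ relative to $N(0,I)$ is at most $\frac{u^2}{1-u}\mathbb E\|\tau-I\|_F^2$. Integrating with de Bruijn's formula gives
$$\mathrm{KL}(X^u\,\|\,N(0,I))\le\tfrac12\log\tfrac1{1-u}\ \mathbb E\|\tau-I\|_F^2.\tag{10}$$

**Lemma S:3.** *Let $\Omega=\Sigma^{-1}$ be a random matrix of any dimension, taking finitely many values, with spectrum in $[m,M]$. Given $\Omega$, let $X_1,X_2,\dots$ be independent $N(0,\Sigma)$ vectors. Put*
$$\bar\Sigma_t=\mathbb E[\Sigma\mid X_1,\dots,X_t],\qquad L_t=\mathbb ED(\Omega,\bar\Sigma_t^{-1}),\qquad J_t=\mathrm I(\Omega;X_1,\dots,X_t).$$
*Then $(R-11\kappa^3\log R)L_R\le J_R$ for every integer $R\ge3$.*

*Proof.* We may assume $R>11\kappa^3\log R$. The estimator $\bar\Sigma_t^{-1}$ is the Bayes rule for $D$, and $L_t=\frac12\mathbb E[\log\det\bar\Sigma_t-\log\det\Sigma]$. Hence $L_t-L_{t+1}=\mathbb ED(\bar\Sigma_{t+1}^{-1},\bar\Sigma_t^{-1})\ge0$.

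*Step 1: a crude bound.* This is a standard change of measure argument (cf. Zhang, 2006). Let $\Omega'$ be a posterior draw given $X=(X_1,\dots,X_t)$. The one-sample Bhattacharyya distance is
$$\mathrm{Bh}=\tfrac12\log\det\tfrac{\Omega+\Omega'}2-\tfrac14\log\det\Omega-\tfrac14\log\det\Omega' .$$
Strong convexity and (1) give $\mathrm{Bh}\ge\|\Omega-\Omega'\|_F^2/(16M^2)\ge D(\Omega,\Omega')/(4\kappa^2)$.

Let $F=\frac12\log(p_{\Omega'}(X)/p_\Omega(X))+t\,\mathrm{Bh}$. If $\Omega'$ were independent of $(\Omega,X)$, then $e^F$ would have mean one. The Donsker–Varadhan inequality thus gives $\mathbb EF\le\mathrm I(\Omega';\Omega,X)=J_t$. The log ratio has mean zero, because $\Omega$ and $\Omega'$ are exchangeable given $X$. Therefore
$$tL_t\le t\,\mathbb ED(\Omega,\Omega')\le4\kappa^2J_t.\tag{11}$$

*Step 2: one more sample.* Condition on $X_1,\dots,X_t$, and change coordinates so that $\bar\Sigma_t=I$. Gaussian integration by parts shows that $\tau=\bar\Sigma_{t+1}$ is a Stein kernel of $X=X_{t+1}$. The eigenvalues of $\Sigma$ and $\tau$ now lie in $[1/\kappa,\kappa]$.

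Let $f(x)=x-\log(1+x)$, so that $\mathrm{KL}(N(0,\Sigma)\|N(0,I))=\frac12\operatorname{tr}f(\Sigma-I)$. We have $f(x)\ge x^2/(2\max\{1,1+x\})$. For $1+x\in[1/\kappa,\kappa]$, both $x^2$ and $xf'(x)$ are therefore at most $2\kappa f(x)$. By convexity, $f(ux)\ge(1-2\kappa(1-u))f(x)$.

Data processing gives
$$\mathrm I(\Omega;X)\ge\mathrm I(\Omega;X^u)=\tfrac12\mathbb E\operatorname{tr}f(u(\Sigma-I))-\mathrm{KL}(X^u\|N(0,I)).$$
Take $u=1-1/R$, apply (10) with $\|\tau-I\|_F^2\le2\kappa\operatorname{tr}f(\tau-I)$, and average over the past. This gives
$$J_{t+1}-J_t\ge(1-2\kappa/R)L_t-2\kappa\log R\,(L_t-L_{t+1}).$$

*Step 3: summation.* Sum from $t_0=\lceil8\kappa^3\log R\rceil$ to $R-1$:
$$J_R\ge J_{t_0}-2\kappa\log R\,L_{t_0}+(R-t_0-2\kappa)L_R .$$
By (11), $J_{t_0}\ge2\kappa\log R\,L_{t_0}$. Since $t_0+2\kappa\le11\kappa^3\log R$, the lemma follows. ∎

### S:2.2 Proof of Theorem 2

The first inequality in (5) follows from (1). For the second, we start with a finitely supported prior on pairs $(A,\Omega)$ such that $\pi(A)>0$ and $\Omega\in V_A\cap\mathcal C$.

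*Stacking the tasks.* Form rounds $X_0,\dots,X_R$, each containing $b_i=\lfloor n_i/(R+1)\rfloor$ samples from task $i$. A round is one Gaussian vector with precision matrix $\bigoplus_i(I_{b_i}\otimes\Omega^{(i)})$. Identify tuples with these stacked matrices. Posterior means of the covariance keep this block form. Lemma S:3, applied conditionally on $X_0$, gives an estimator $\hat\Omega\in\mathcal C$ with
$$(R-11\kappa^3\log R)\sum_ib_i\,\mathbb ED(\Omega^{(i)},\hat\Omega^{(i)})\le\mathrm I(\Omega;X_1,\dots,X_R\mid X_0).\tag{12}$$
Since $b_i(R+1)\ge n_i-R$, we have $(R-11\kappa^3\log R)b_i\ge(1-\eta)n_i$.

*Bounding the information.* The entropy of $A$ is at most $\mathbb E\log(1/\pi(A))$. By the chain rule, the right side of (12) is at most
$$\mathbb E\log\frac1{\pi(A)}+\sum_{t=1}^R\mathrm I(\Omega;X_t\mid A,X_0,\dots,X_{t-1}).$$
The $t$-th summand is at most $\mathbb ED(\Omega,\Theta)$ for any estimator $\Theta$ based on $A$ and the first $t$ rounds. Take the maximum likelihood estimator over the convex set $V_A\cap\mathcal C$. Let $\hat\Sigma$ be the sample covariance of those rounds, and let $Z$ be the Frobenius projection of $\Sigma-\hat\Sigma$ onto $V_A$. The optimality condition and (1) give
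$$M^{-2}\|\Theta-\Omega\|_F^2\le2D(\Omega,\Theta)+2D(\Theta,\Omega)=\langle\Theta-\Omega,\Sigma-\Theta^{-1}\rangle\le\|Z\|_F\|\Theta-\Omega\|_F .$$
Thus $2D(\Omega,\Theta)\le M^2\|Z\|_F^2$. By (8), $\mathbb ED(\Omega,\Theta)\le\kappa^2\mathbb E|A|/t$. Summing over $t$ proves (5) on average over the prior.

*One estimator for all parameters.* Let $\mathbb P_0$ be the law of the data when every $\Omega^{(i)}=mI$. Every law in the model has a bounded density with respect to $\mathbb P_0$. The $\mathcal C$-valued estimators form a convex, weakly compact subset of $L^2(\mathbb P_0)$. On this set each risk is convex and norm-continuous, hence weakly lower semicontinuous.

By the minimax theorem, the averaged bound yields an estimator satisfying (5) for any given finite set of pairs $(A,\Omega)$. Each of these constraints is weakly closed. By compactness, one estimator satisfies them all. ∎

## S:3 Proofs of the Lower Bounds

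We use a result of Bandeira and van Handel (2016, Corollary 3.12). Let $U$ be a symmetric $p\times p$ matrix whose entries on and above the diagonal are independent, symmetrically distributed and bounded by $b$. Then, for a universal constant $c_1$,
$$\mathbb P\Big(\|U\|_{\rm op}\ge3\max_j\big(\textstyle\sum_k\mathbb EU_{jk}^2\big)^{1/2}+t\Big)\le p\,e^{-t^2/(c_1b^2)}.\tag{13}$$

### S:3.1 Proof of Theorem 3

*The prior.* Fix $\varepsilon>0$ with $\omega=(1-8\varepsilon)M\ge m$. For off-diagonal positions put
$$\mu_a^2=2(1-\varepsilon)\omega^2\ell_a/n_a,\qquad\beta_a=\pm\mu_a1\{a\in A\},$$
with independent uniform signs. Let $U_i$ be the symmetric matrix with entries $\beta_{(i,j,k)}$ and zero diagonal. Set $\theta^{(i)}=U_0+U_i$ and $\Omega^{(i)}=(1-4\varepsilon)MI+\theta^{(i)}$.

Let $\mathcal G$ be the event that $A\in\mathcal A$ and $\max_i\|U_i\|_{\rm op}\le2\varepsilon M$. Define $\mathcal G'$ in the same way with $\varepsilon M$. On $\mathcal G$, the eigenvalues of each $\Omega^{(i)}$ lie in $[\omega,M]$.

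By (6), (13) and a union bound, $\max_i\|U_i\|_{\rm op}\to0$ in probability. Changing one coefficient moves this maximum by at most $2\max_a\mu_a\to0$. This has two consequences. First, $\min_a\mathbb P(\mathcal G'\mid a\in A)\to1$. Second, for large $p$, starting from $\mathcal G'\cap\{a\in A\}$ and resetting $\beta_a$ to $0$ or $\pm\mu_a$ keeps us in $\mathcal G$.

Use the prior conditioned on $\mathcal G$, and write bars for posterior means. The quantity to be bounded is at least
$$\mathbb E[\|\theta\|_n^21_{\mathcal G}]-\mathbb E[\|\bar\theta\|_n^21_{\mathcal G}].\tag{14}$$

*The first term.* The map $U_0\mapsto-U_0$ preserves the prior and $\mathcal G$, so cross terms vanish. The first term of (14) equals
$$2\sum_an_a\mu_a^2q_a\,\mathbb P(\mathcal G\mid a\in A)=(4-o(1))(1-\varepsilon)\omega^2\sum_aq_a\ell_a .$$

*The second term.* We have $\|\bar\theta\|_n^2\le4\sum_an_a\bar\beta_a^2$. Let $\rho_a$ be the posterior probability that $a\in A$, given the data and all other coefficients. By Jensen's inequality and the tower property,
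$$\mathbb E[\bar\beta_a^21_{\mathcal G}]\le\mu_a^2\,\mathbb E[\rho_a^21_{\mathcal G}]=\mu_a^2q_a\,\mathbb E[\rho_a1_{\mathcal G}\mid a\in A].$$
It suffices to show that the last expectation tends to zero uniformly in $a$. The complement of $\mathcal G'$ contributes $o(1)$.

Fix coefficients in $\mathcal G'\cap\{a\in A\}$. Let $\Lambda_\pm$ be the likelihood ratios of $\beta_a=\pm\mu_a$ against $\beta_a=0$. Bayes' formula gives $\rho_a\le q_a(\Lambda_++\Lambda_-)$ once $q_a\le1/2$.

The mean of each $\log\Lambda_\pm$ is at most the divergence from the true law to the law with $\beta_a=0$. By (1), with $\omega$ in place of $m$, this is at most $n_a\mu_a^2/(2\omega^2)=(1-\varepsilon)\ell_a$. Each $\log\Lambda_\pm$ is a Gaussian quadratic form plus a constant, with variance at most $n_a\mu_a^2/\omega^2\le2\ell_a$. Chebyshev's inequality at level $(1-\varepsilon/2)\ell_a$ gives
$$\mathbb E[\rho_a\mid\beta]\le\frac{16}{\varepsilon^2\ell_a}+2e^{-\varepsilon\ell_a/2}\to0 .$$
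So the second term of (14) is negligible relative to the first. Let $\varepsilon\downarrow0$. ∎

### S:3.2 Proof of Corollary 4

Let $H$ be the expression in braces in (7). The assumptions give $p+s+r=o(H)$.

*Upper bound.* Put weight $0$ on the shared diagonal, $\log(p^2/s)$ on the other shared positions, and $\log(Kp^2/r)$ on individual positions. Every allowed pattern has $|A|\le p+s+r$ and $H_W(A)\le H+p+s+r$. Apply Theorem 2 with $\pi=\pi_W$ and $R\to\infty$ slowly. For SEEK, apply Theorem 1 in case (b) with $\delta\to0$ slowly.

*Lower bound.* Split the pairs $j<k$ into two halves. Allow shared edges only in the first half and individual edges only in the second, so that the supports are disjoint. Use constant probabilities within each type, with expected counts $(1-\varepsilon)s$ and $(1-\varepsilon)r$. These probabilities are of order $s/p^2$ and $r/(Kp^2)$. The assumptions then imply (6), and $\sum_aq_a\ell_a=(1-\varepsilon+o(1))H$.

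Let $\mathcal A$ impose the budgets $s$ and $r$, and the row bound $d$ if there is one. The law of large numbers handles the budgets. Chernoff's inequality and a union bound over the $Kp$ rows handle the row bound. Both conclusions survive conditioning on one position. Apply Theorem 3 and let $\varepsilon\downarrow0$. ∎

**The example following Corollary 4.** Take $d=\lceil\log^2p\rceil$. The perturbations above have entries of order $\sqrt{\log p/p}$, so $\max_{i,j}\sum_k|\theta^{(i)}_{jk}|^{1/2}\to0$. The functional $F\mapsto\max_j\sum_k|F_{jk}|^{1/2}$ is subadditive and submultiplicative. The Neumann series therefore shows that it is bounded at each $\Sigma^{(i)}$.

So these instances satisfy JEEK's covariance condition with exponent $1/2$, and $\Sigma^{(i)}$ and $\Omega^{(i)}$ have bounded $\ell_\infty$ operator norms. The failure probability stated with (2) is exponentially small in $Kp$. Applying $\Pi$ to the estimate would thus turn (2) into a bound in expectation, contradicting the lower bound.

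## S:4 More about the Proxy

Put $v=m^{-1}\sqrt{32\log(Np)/(\delta n_{\min})}$. By (8) and a union bound, with probability at least $1-1/N$ the following holds in every task: all entries of $\hat\Sigma_1-\Sigma$ are at most $v$ in absolute value, and all entries of $(\hat\Sigma_1-\Sigma)\Omega$ are at most $Mv$. We work on this event and drop the task index. If a proxy is undefined, set it to zero. Both arguments below are standard.

**Case (a)** (Rothman et al., 2009; Yang et al., 2014). An off-diagonal entry of $T_v(\hat\Sigma_1)-\Sigma$ is at most $\min\{|\Sigma_{jk}|,2v\}$ in absolute value, and a diagonal entry is at most $2v$. Bounding the spectral norm by row sums gives
$$\|T_v(\hat\Sigma_1)-\Sigma\|_{\rm op}\le\epsilon:=2v+c_0(2v)^{1-q_0}\to0 .$$
Once $M\epsilon\le1/2$, the inverse exists and lies within $2M^2\epsilon$ of $\Omega$.

**Case (b)** (Cai et al., 2011; Yuan, 2010). Estimate column $j$ by minimizing $\|\theta\|_1$ subject to $\|\hat\Sigma_1\theta-\mathbf e_j\|_\infty\le Mv$. The true column is feasible, so the error $x$ satisfies $\|x\|_1\le2\sqrt d\,\|x\|_2$ and $\|\hat\Sigma_1x\|_\infty\le2Mv$. Hence
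$$\|x\|_1^2\le4dM\,x^\top\Sigma x\le4dM\big(2Mv\|x\|_1+v\|x\|_1^2\big).$$
Once $8dMv\le1$, this gives $\|x\|_1\le16dM^2v$. Let $\tilde\Omega$ be the symmetric matrix nearest to these columns in the maximum column-sum norm, found by a linear program. Then $\|\tilde\Omega-\Omega\|_{\rm op}\le32dM^2v\to0$. ∎
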